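\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,url}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newenvironment{proofof}[1]{\smallskip\noindent{\bf Proof of #1.}}{\hspace*{\fill}$\Box$\par\smallskip}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{{\cal A}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cP}{{\cal P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kv}[2]{\langle #1 ; #2 \rangle}

\begin{document}

\title{A Nearly Tight Polynomial Lower Bound on $s,t$-Connectivity\\ for Monotone MapReduce Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In MapReduce no machine can hold the whole input, and connectivity in sparse graphs is the standard test of what this costs. Im and Moseley, and Beame, Koutris and Suciu, showed that it takes $\Omega(\log n)$ rounds if the algorithm communicates in paths or tuples. It is natural to ask what remains true when algorithms may summarize information in other ways, and whether some sparse graphs are much harder than cycles.

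We answer both questions for \emph{monotone} algorithms, in which a machine that receives more never sends less. Messages may have any length and meaning, and local computation is unbounded. For $s,t$-connectivity on graphs with $n$ edges, with $P$ machines that each hold $S\le n^{1-\eps}$ messages and $PS\ge n$, we show that the optimal number of rounds of a randomized monotone algorithm is
\[
\max\Big\{1,\ \frac{n^2}{PS},\ \Big(\frac{n^3}{PS^{3/2}}\Big)^{1/4}\Big\}
\]
up to a factor $n^{o(1)}$. In particular, with $n^{1-\eps}$ machines of memory $n^{1-\eps}$, monotone algorithms need more than $n^{1/8}$ rounds however small the constant $\eps$ is. The proof turns an arbitrary monotone algorithm into one that merges intersecting subpaths of a random path. Monotonicity is essential: without it, $O(\log n)$ rounds suffice for undirected graphs.
\end{abstract}

\section{Introduction}

A MapReduce computation spreads its data over many machines and proceeds in rounds. In a round, each machine computes on what it holds and then sends messages to other machines. Communication dominates the running time, so the main measure of cost is the number of rounds. In the model of Karloff, Suri and Vassilvitskii \cite{KSV}, an input of size $n$ is processed by $n^{1-\eps}$ machines of memory $n^{1-\eps}$, for a constant $\eps>0$ that the algorithm may choose. More generally, one can allow $P$ machines of memory $S$.

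Consider deciding whether a graph with $n$ edges has a path from $s$ to $t$. There are two textbook methods. Breadth-first search uses little memory but may take $n$ rounds. Repeated squaring takes $O(\log n)$ phases, but it turns a sparse graph into a dense one and needs far more memory than the model of \cite{KSV} provides. Ullman and Yannakakis \cite{UY} interpolated between the two by searching from a random sample of vertices and squaring only on the sample.

These methods are all \emph{monotone}: a machine draws conclusions from the messages it has, and never from the absence of a message. The same holds for Bellman--Ford, for propagation of minimum labels along edges, and for Datalog programs without negation. Monotonicity is also the property that lets a distributed computation proceed without coordination \cite{ANV}. This paper determines how many rounds monotone algorithms need.

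\medskip
\noindent\textbf{Previous Work:} Our starting point is the work of Im and Moseley \cite{IM}. They consider algorithms that store subpaths of the input at unit cost, merge subpaths that intersect, route each subpath on its own, and must end up holding a long path. They prove that such algorithms need $\Omega(\log n)$ rounds to tell one cycle from two. They also argue that lower bounds should account for compact representations of information. Logarithmic bounds for other restricted classes were given in \cite{BKS,JacobLS}. Some restriction is to be expected. Roughgarden, Vassilvitskii and Wang \cite{RVW} showed that a super-constant bound for a problem in $\mathsf P$, against all algorithms with polynomially many machines, would separate $\mathsf{NC}^1$ from $\mathsf P$.

Afrati and Ullman \cite{AU} studied the tension between rounds and the number of derived facts for transitive closure on clusters. Polynomial trade-offs between memory and communication or rounds are known for matrix multiplication, provided that the algorithm forms all elementary products \cite{HK,PPRSU}. There the work to be done is prescribed, whereas $s,t$-connectivity asks for one bit. Polynomial lower bounds are also known for shortcut sets \cite{Hesse}. Bernstein et al.\ \cite{BFHHS} recently extended them to Steiner shortcuts, and to depth reduction for multi-output monotone circuits with a small polynomial increase in size. These results concern structures that serve many pairs of vertices, and they do not account for the free computation inside a large machine.

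For monotone circuits, Karchmer and Wigderson \cite{KW} proved that $s,t$-connectivity needs depth $\Omega(\log^2 n)$. This does not give a super-constant round bound, since one machine can evaluate a circuit of any depth on $S$ inputs.

\medskip
\noindent\textbf{Results:} A message in our model is a key of any length together with a real value, and it takes one unit of memory. The only restriction is that adding messages to a machine's input, or raising their values, can only add to its output or raise the values in it. Section~\ref{sec:restrictions} has the details. Define
\[
R^*=\max\Big\{\frac{n^2}{PS},\ \Big(\frac{n^3}{PS^{3/2}}\Big)^{1/4}\Big\}.
\]

\begin{theorem}\label{thm:main}
Fix $\eps,\eta>0$ and let $n$ be sufficiently large. Let $S\le n^{1-\eps}$ and $PS\ge n$. Every randomized monotone algorithm that decides $s,t$-connectivity on graphs with at most $n$ edges, using $P$ machines of memory $S$, takes at least $n^{-\eta}R^*$ rounds. This holds for both directed and undirected graphs, and even if the input is promised to be a subgraph of a fixed, known graph with at most $n$ edges.
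\end{theorem}

The algorithm of Ullman and Yannakakis, suitably implemented, matches this bound.

\begin{theorem}\label{thm:upper}
Let $S\le n\le PS$. There is a randomized monotone algorithm for directed $s,t$-connectivity on graphs with at most $n$ edges that uses $P$ machines of memory $\tilde O(S)$ and takes $\tilde O(1+R^*)$ rounds.
\end{theorem}

Here $\tilde O$ hides powers of $\log n$. We point out three consequences for monotone algorithms with $S\le n^{1-\eps}$.
\begin{itemize}[itemsep=1pt]
\item In the model of \cite{KSV,IM}, where $P=S=n^{1-\eps}$ and $\eps\le 1/2$, the round complexity is $n^{\max\{2\eps,\,(1+5\eps)/8\}\pm o(1)}$. The exponent is above $1/8$ for every $\eps$.
\item With total memory $PS=n^{1+o(1)}$, the round complexity is $n^{1-o(1)}$. Breadth-first search is then essentially optimal, however large the machines are.
\item Finishing in $n^{o(1)}$ rounds takes $P\ge n^{3-o(1)}/S^{3/2}$ machines. Thus one query on a sparse graph needs as many machines as a conventional product of two dense $n\times n$ matrices.
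\end{itemize}
To our knowledge, no polynomial round lower bound for $s,t$-connectivity was known for a class of MapReduce algorithms with messages of unrestricted form. The bound also applies to computing the distance from $s$ to $t$ with $\min$ and $+$, even when the routing is planned with full knowledge of the unweighted graph.

Theorem~\ref{thm:main} says nothing about non-monotone algorithms, and it does not address the conjecture that all algorithms need $\Omega(\log n)$ rounds on cycles. In fact undirected $s,t$-connectivity has a non-monotone algorithm with $O(\log n)$ rounds \cite{KSV}, so the theorem shows that monotonicity can cost an exponential increase in rounds. Our class also does not literally contain that of \cite{IM}, where a path is dropped once it is absorbed into a longer one.

\medskip
\noindent\textbf{Overview of our Analysis:} We fix a sparse graph $H$. The connected input is a random path $\pi$ in $H$. The disconnected input consists of the monochromatic edges of a random two-coloring of $H$.

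The first step, the Merging Lemma, shows that on $\pi$ any monotone algorithm behaves like a merging algorithm in the spirit of \cite{IM}. We approximate each message by a function of the colors of only $n^{o(1)}$ vertices. We then cut $\pi$ at one edge, color the two sides differently, and say that the message \emph{needs} the edge if its approximation falls short of its value on $\pi$. The needed edges form subpaths. The endpoints of these subpaths are among the few special vertices of the message, and a machine can only send subpaths covered by those it received.

This step uses Razborov's method of approximations \cite{Raz}, which has been extended to real-valued and wide gates in \cite{Pud,Juk}. Our compression of a message relies on the spread lemma \cite{ALWZ,FKNP}, in ways close to \cite{CKR,LMMPZ,KZ}. Paths versus colorings is the test pair of \cite{KW}, and approximations were applied to connectivity in \cite{GH}.

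The second step bounds how fast the subpaths grow. We cannot argue round by round that all subpaths stay short, because some of them really do become long. For instance, the algorithm can afford to search from a few sources throughout. Instead we confine all long subpaths to \emph{islands} along $\pi$. An island grows only when a vertex inside it and a fresh stretch of $\pi$ next to it satisfy a sparse relation. An island has only two ends, so each vertex gets a constant number of such chances per round. The Island Lemma concludes that the islands are very unlikely to fill $\pi$.

We apply the Island Lemma at two scales. At the scale of polylogarithmically many edges, the relation says that two vertices are the endpoints of some message. This gives the term $n^2/(PS)$. At the scale of about $R$ edges, where $R$ is the number of rounds, extending a subpath a little in each round no longer helps, and a machine has to join two subpaths. The relation is then a triangle formed by two incoming messages and one outgoing message. Counting triangles as Hong and Kung \cite{HK} did gives the second term.

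\section{Preliminaries}\label{sec:prelim}

The input $G$ is a graph with at most $n$ edges, whose vertices have names in $[n]$. The names $s$ and $t$ are fixed. A \emph{message} is a pair $\kv{key}{value}$, where the key is any string and the value is a real number. A set of messages has at most one message for each key.

We write $\cA^r_m(G)$ for the set of messages held by machine $m$ in round $r$. The algorithm assigns each possible edge $e$ to a set of machines in advance. If $e\in G$, then these machines hold $\kv{e}{0}$ in round 1. In round $r<R$, machine $m$ sends machine $m'$ a set of messages $f_{r,m,m'}(\cA^r_m(G))$, and $\cA^{r+1}_{m'}(G)$ is the union of the sets sent to $m'$. Keys include the index of the sender, and a machine keeps data by sending it to itself. In round $R$, machine 1 accepts or rejects as a function of $\cA^R_1(G)$. The algorithm \emph{fits in memory} on $G$ if $|\cA^r_m(G)|\le S$ for all $r$ and $m$.

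A randomized algorithm is a distribution over deterministic algorithms with the same $P$ and $R$. We require that on each input, with probability at least $9/10$, it fits in memory and answers correctly. Logarithms are to base 2.

We use two known results. Distinct sets form a \emph{sunflower} with \emph{kernel} $\gamma$ if every two of them intersect in exactly $\gamma$. A random set $A$ is \emph{$\lambda$-spread} if $\Pr[X\subseteq A]\le\lambda^{-|X|}$ for every set $X$.

\begin{lemma}[\cite{ER}]\label{lem:sunflower}
Every family of more than $j!\,p^j$ sets of size $j$ contains a sunflower with $p+1$ members.
\end{lemma}

\begin{lemma}[\cite{ALWZ,FKNP}; see {\cite[Theorem 1.2]{MNSZ}}]\label{lem:spread}
There is a constant $C$ with the following property. Let $A$ be a $\lambda$-spread random subset of a finite set $V$, with $\lambda>1$, and suppose that always $|A|\le k$, where $k\ge2$. Let $U$ contain each element of $V$ independently with probability at least $C(\log k)/\lambda$. Then with probability at least $0.9$, $U$ contains some set in the support of $A$.
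\end{lemma}

\section{Lower Bound}

\subsection{Restrictions on the Algorithms}\label{sec:restrictions}

For sets of messages, write $B\preceq B'$ if every key of $B$ appears in $B'$ with at least the same value. A deterministic algorithm is \emph{monotone} if $B\preceq B'$ implies $f_{r,m,m'}(B)\preceq f_{r,m,m'}(B')$ for all $r,m,m'$, and implies that machine 1 accepts $B'$ whenever it accepts $B$. A randomized algorithm is monotone if it is a distribution over such algorithms.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Summary of the Model}
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item A machine holds at most $S$ messages, each of any length and meaning.
\item What a machine sends, and where, may depend on all the messages it holds.
\item Every machine computes a monotone function. There is no other limit on computation.
\item The output is one bit. No machine has to produce a path.
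\end{enumerate}
\end{minipage}}
\end{center}

An algorithm that derives facts from facts can give every message the value 0. An algorithm that minimizes labels or path lengths can use their negations as values. On the other hand, discarding an edge because it closes a cycle, withdrawing a message when two vertices are contracted, and cancellation in a linear sketch are not monotone.

A $\min,+$ algorithm for distances on a known graph $H$ gives a monotone algorithm for connectivity of subgraphs $G\subseteq H$. Give the edges of $G$ length 0 and the other edges of $H$ length 1, and accept if the distance is 0. A machine knows which edges of $H$ are assigned to it, so it can fill in the lengths of the missing ones.

\subsection{Analysis}

We may assume that $\eta\le1/2$. Suppose that $1\le R\le n^{-\eta}R^*$. Then $R\le n$ and $P\le n^3$. We will show the following main lemma.

\begin{lemma}\label{lem:main}
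There are a directed graph $H$ with at most $n$ edges, a random directed $s,t$-path $\pi\subseteq H$, and a random subgraph $H_\chi\subseteq H$ that has no $s,t$-path even if directions are ignored, with the following property. No deterministic monotone $R$-round algorithm fits in memory on $H$, accepts $\pi$ with probability at least $1/2$, and accepts $H_\chi$ with probability at most $1/2$.
\end{lemma}

This implies Theorem~\ref{thm:main}. Indeed, draw a deterministic algorithm from a correct randomized one. By Markov's inequality, the three requirements fail with probability at most $0.1$, $0.2$ and $0.2$, so some draw meets all of them. For undirected graphs we ignore the directions throughout.

\subsubsection{Constructing a Random Lower Bound Instance}

Let $K=2^{\lceil\log^{2/3}n\rceil}$, and let $\nu=2^h$ be the largest power of two that is at most $n/(4K^4)$. Note that $\nu=n^{1-o(1)}$. The vertices of $H$ are $s$, $t$ and the set $V=\{0,1\}^h\times[K^2]$. We call the first coordinate of a vertex in $V$ its \emph{label}. For distinct $u,v\in V$, there is an edge $(u,v)$ if the last $h-1$ bits of the label of $u$ are the first $h-1$ bits of the label of $v$. There are also edges $(s,v)$ and $(v,t)$ for all $v\in V$. So $H$ is a blown-up de Bruijn graph with at most $2\nu K^4+2\nu K^2\le n$ edges.

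Let $\chi:V\to\{0,1\}$ be uniformly random, and put $\chi(s)=0$ and $\chi(t)=1$. The graph $H_\chi$ consists of the edges of $H$ whose ends have the same color.

The path has a length parameter $L\le n^{1-\eta/2}$, which we choose in Section~\ref{sec:mainanalysis}. Take independent uniform bits $\xi_i$ for $i\in\mathbb Z$, and let $x_i=\xi_i\xi_{i+1}\cdots\xi_{i+h-1}$. Call two positions \emph{far} if they differ by at least $h$, and \emph{close} otherwise. Each $x_i$ is uniform, and labels at far positions use disjoint bits.

With probability $1-o(1)$, no label occurs more than $K$ times among $x_1,\dots,x_L$. To see this, split the positions into residue classes modulo $h$. Labels in one class are independent and $L\le\nu$, so the failure probability is at most $\nu h/\lceil K/h\rceil!$. Conditioned on this event, assign to the occurrences of each label distinct random vertices with that label, independently for different labels. Let $v_i$ be the vertex at position $i$. The path is $\pi=(v_0,v_1,\dots,v_{L+1})$, where $v_0=s$ and $v_{L+1}=t$. It uses at most $K$ of the $K^2$ vertices with each label, so
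\begin{equation}\label{eq:spread}
\Pr[X\subseteq\{v_1,\dots,v_L\}]\le K^{-|X|}\qquad\text{for all }X\subseteq V.
\end{equation}
The conditioning changes any probability by $o(1)$. We therefore use the unconditioned bits when showing that an event on the bits has probability $1-o(1)$.

Let $e_j=(v_j,v_{j+1})$. We write $[i,j]$ for the subpath from $v_i$ to $v_j$, and its length is $j-i$. It is \emph{inner} if $1\le i<j\le L$, and \emph{outer} otherwise. A collection of subpaths \emph{covers} the edges that lie in its members.

\subsubsection{Merging Lemma}

A \emph{schedule} with capacity $\Lambda$ consists of sets $A_{r,m}$ and $O_{r,m}$ of ordered pairs of labels, such that
\[
|A_{r,m}|\le\Lambda\qquad\text{and}\qquad\sum_m|O_{r,m}|\le P\Lambda .
\]
These list the endpoints of the subpaths that machine $m$ may hold and send in round $r$. A \emph{run} of the schedule on $\pi$ consists of collections $\cP^r_m$ of subpaths, called \emph{pieces}, with the following properties.
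\begin{enumerate}[label=(M\arabic*),itemsep=1pt]
\item Every piece in round 1 is a single edge.
\item If $[i,j]\in\cP^r_m$ is inner, then $(x_i,x_j)\in A_{r,m}$.
\item Every piece $[i,j]$ in round $r+1$ has a \emph{sender} $m$, such that $\cP^r_m$ covers $[i,j]$ and, if $[i,j]$ is inner, $(x_i,x_j)\in O_{r,m}$.
\end{enumerate}
A run is \emph{complete} if $\cP^R_1$ covers $\pi$. Note that the schedule is fixed in advance, while the run may depend on $\pi$ in any way.

\begin{lemma}[Merging Lemma]\label{lem:merge}
Suppose that a deterministic monotone algorithm meets the three requirements of Lemma~\ref{lem:main}. Then some schedule with capacity $\Lambda=S\,n^{o(1)}$ has a complete run on $\pi$ with probability at least $1/2-o(1)$.
\end{lemma}

The proof compresses each message with the next lemma, which is proved in the appendix. We view a partial coloring of $V$ as a set of (vertex, color) pairs. For $0\le j\le L$, let $\pi^j$ be the partial coloring that gives $v_1,\dots,v_j$ color 0 and gives $v_{j+1},\dots,v_L$ color 1. Let $\mu$ be the distribution of $\pi^j$ for random $\pi$ and uniformly random $j$, and let $\Omega$ be its support. The maximum of an empty set is $-\infty$.

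\begin{lemma}\label{lem:core}
There is a bound $\Gamma=n^{o(1)}$ with the following property. For every $F:\Omega\to\mathbb R\cup\{-\infty\}$ there is a set of partial colorings, called \emph{cores}, that have real values and together color at most $\Gamma$ vertices, such that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Pr_{\alpha\sim\mu}[\hat F(\alpha)<F(\alpha)]\le n^{-10}$; and
\item $\Pr_\chi\big[\hat F(\chi)>\max\{F(\alpha):\alpha\in\Omega,\ \alpha\subseteq\chi\}\big]\le n^{-10}$.
\end{enumerate}
Here $\hat F(\alpha)$ denotes the largest value of a core contained in $\alpha$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:merge}}
By monotonicity and induction on $r$, we have $\cA^r_m(G)\preceq\cA^r_m(H)$ for all $G\subseteq H$. Call each key of $\cA^r_m(H)$ a \emph{slot} of $(r,m)$. There are at most $S$ slots of $(r,m)$, and at most $n^5$ slots in all. For a slot $g$, let $g(G)$ be its value on input $G$, or $-\infty$ if the key is absent. If machine $m$ sends $g$ in round $r$, then call the slots $f_1,\dots,f_k$ of $(r,m)$ the \emph{inputs} of $g$. We have $g(G)=\phi_g(f_1(G),\dots,f_k(G))$ for a nondecreasing function $\phi_g$. We treat the answer as one more slot $g^*$. Its inputs are the slots of $(R,1)$, and its value is 0 for acceptance and $-\infty$ for rejection.

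We give each slot $g$ a set of cores, in order of rounds. Let $\hat g(\alpha)$ be the largest value of a core of $g$ contained in $\alpha$, and let $W_g$ be the set of vertices that its cores color. In round 1 all cores have value 0. The cores of an edge $(u,v)$ inside $V$ are the two constant colorings of $\{u,v\}$. The core of $(s,v)$ is $\{(v,0)\}$, and the core of $(v,t)$ is $\{(v,1)\}$. For a later slot $g$, we take the cores that Lemma~\ref{lem:core} provides for the function
\[
F_g(\alpha)=\phi_g(\hat f_1(\alpha),\dots,\hat f_k(\alpha)).
\]

First consider colorings. With probability $1-o(1)$, $\chi$ avoids the event in (ii) for every slot. We claim that then $\hat g(\chi)\le g(H_\chi)$ for all $g$. Equality holds in round 1. For a later slot, each $\hat f_i$ is nondecreasing under inclusion, so by induction
\[
\hat g(\chi)\le\max_{\alpha\in\Omega,\ \alpha\subseteq\chi}F_g(\alpha)\le\phi_g(\hat f_1(\chi),\dots,\hat f_k(\chi))\le g(H_\chi).
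\]
Since $H_\chi$ is accepted with probability at most $1/2$, the empty coloring is not a core of $g^*$.

Now consider paths. By (i) and a union bound, with probability $1-o(1)$ we have $\hat g(\pi^j)\ge F_g(\pi^j)$ for all $j$ and all slots $g$ after round 1. Assume this. Say that $g$ \emph{needs} the edge $e_j$ if $\hat g(\pi^j)<g(\pi)$. If no input of $g$ needs $e_j$, then
\[
\hat g(\pi^j)\ge\phi_g(\hat f_1(\pi^j),\dots,\hat f_k(\pi^j))\ge\phi_g(f_1(\pi),\dots,f_k(\pi))=g(\pi).
\]
So every edge needed by $g$ is needed by one of its inputs. A slot in round 1 needs only its own edge, and only if that edge is on $\pi$.

The pieces of $g$ are the maximal subpaths of edges that it needs. Let $\cP^r_m$ consist of the pieces of all slots of $(r,m)$. Suppose that $[i,j]$ is an inner piece of $g$. Then $g$ needs $e_i$ but not $e_{i-1}$, so $\hat g(\pi^i)\ne\hat g(\pi^{i-1})$. These two colorings differ only at $v_i$, and hence $v_i\in W_g$. In the same way $v_j\in W_g$. Accordingly, let each slot $g$ contribute all ordered pairs of labels of vertices in $W_g$. Let $A_{r,m}$ be the set of pairs contributed by the slots of $(r,m)$. Let $O_{r,m}$ be the set of pairs contributed by the slots that $m$ sends in round $r$. This is a schedule with capacity $S\Gamma^2$, it does not depend on $\pi$, and (M1)--(M3) hold.

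Finally, $\pi$ meets $W_{g^*}$ with probability at most $L\Gamma/\nu+o(1)=o(1)$. If $\pi$ avoids $W_{g^*}$, then $\hat g^*(\pi^j)=-\infty$ for all $j$. If $\pi$ is also accepted, then $g^*$ needs every edge, and so the run is complete.
\end{proofof}

\subsubsection{Island Lemma}

From now on we fix a schedule with capacity $\Lambda=S\,n^{o(1)}$. It remains to choose $L$, independently of the schedule, so that with probability $1-o(1)$ there is no complete run.

Write $L=Nb$. \emph{Block} $I$ consists of the positions $(I-1)b+1,\dots,Ib$. Thus $s$ is in block 0 and $t$ is in block $N+1$. Let $X_I$ be the bits of block $I$, and let $Y_I=(X_{I-1},X_I,X_{I+1})$. Given thresholds $\theta_r>1$, call a piece of round $r$ \emph{long} if it is outer or has length at least $\theta_r$.

\begin{lemma}[Island Lemma]\label{lem:island}
Let $0\le\delta\le b/R$. Let $\cE_1,\dots,\cE_R$ be fixed sets with $\Pr[(Y_I,Y_J)\in\cE_r]\le q$ whenever $|I-J|\ge3$. Let $Z\subseteq[N]$ be determined by the bits, with $\E|Z|=o(N)$. Suppose that with probability $1-o(1)$, every run has the following two properties.
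\begin{enumerate}[label=(G\arabic*),itemsep=1pt]
\item For all $r$ and $m$, the pieces of $\cP^r_m$ that are not long do not cover $b$ consecutive edges.
\item Take a long inner piece of round $r+1$ with sender $m$. Let $j$ be either of its ends, let $J$ be the block of $j$, and let $I$ be the block of the other end. Then one of these holds:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=1pt]
\item a long piece of $\cP^r_m$ contains a position within distance $\delta$ of $j$;
\item an outer piece of $\cP^r_m$ contains a position within distance $b$ of $j$;
\item $J\in Z$;
\item $|I-J|\ge3$ and $(Y_I,Y_J)\in\cE_r$.
\end{enumerate}
\end{enumerate}
If $Rq=o(1)$ and $R=o(N)$, then with probability $1-o(1)$ there is no complete run.
\end{lemma}

To handle the dependence between rounds we use the following fact, which is proved in the appendix. Consider a deterministic procedure that asks finitely many questions about independent finite random variables. A question names a set of variables and an event that depends only on them. If the event holds, then the answer is yes and the values of these variables are \emph{revealed}. Otherwise the answer is no and nothing is revealed. The \emph{weight} of a question is the probability of its event when the revealed variables keep their values and all the others are drawn afresh.

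\begin{lemma}\label{lem:questions}
The probability that the procedure gets $k$ answers yes, having asked questions of total weight at most $w$, is at most $w^k/k!$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:island}}
We define a procedure that is given $Z$ and asks questions about the variables $X_I$. It maintains disjoint intervals of blocks, called \emph{islands}. To \emph{close} the islands means to repeat the following while possible: if fewer than 20 blocks lie between two consecutive islands, then unite them and the blocks between them. An island is \emph{terminal} if it contains block 0 or block $N+1$.

The islands of round 1 are obtained by closing the single blocks in $Z\cup\{0,N+1\}$. To pass from round $r$ to round $r+1$, do the following for each non-terminal island $[\alpha,\beta]$. Go through the pairs $(I,J)$ with
\[
I,J\in[\alpha-5,\beta+5],\qquad J\notin[\alpha-2,\beta+2],\qquad|I-J|\ge3,
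\]
asking whether $(Y_I,Y_J)\in\cE_r$, and stop at the first yes. Then extend by six blocks on each side every island that got a yes and every terminal island. Finally, close the islands.

\smallskip\noindent\emph{Long pieces stay near islands.}
Fix a run that satisfies (G1) and (G2). We show by induction that every long piece of round $r$ lies within distance $2b+r\delta\le3b$ of a single island of round $r$. Here distances are measured in positions. In round 1 the only possible long pieces are $e_0$ and $e_L$, so the claim holds.

Assume the claim for round $r$. We first observe that
\begin{quote}
$(\ast)$\ \ if $\cP^r_m$ covers a subpath $T$, and $T$ shares an edge with a long piece of $\cP^r_m$, then $T$ lies within distance $4b$ of a single island.
\end{quote}
Indeed, $T$ comes within distance $3b$ of some island. If it reached beyond distance $4b$, then it would contain the $b$ edges between distances $3b$ and $4b$. None of these lies in a long piece, because islands are 20 blocks apart. This contradicts (G1).

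Now let $T$ be a long piece of round $r+1$, with sender $m$. If $(\ast)$ does not apply to $T$, then $T$ is inner, and by (G1) it has fewer than $b$ edges. Then (d) fails, and each of (a), (b) and (c) puts an end of $T$ within distance $4b$ of an island. So in all cases $T$ lies within distance $5b$ of a single island $D$.

If $D$ is extended, then it contains $T$ and we are done. Otherwise $D$ is not terminal, so $T$ is inner, and all questions for $D$ were answered no. Apply (G2) to an end $j$ of $T$. In cases (a) and (b), the long piece of $\cP^r_m$ comes within distance $6b$ of $D$, so the island it lies near is $D$. This rules out (b), as $D$ is not terminal. In case (a) it puts $j$ within distance $2b+(r+1)\delta$ of $D$. In case (c), block $J$ lies in an island, which must be $D$. In case (d), the pair $(I,J)$ cannot have been asked about, so $j$ is within distance $2b$ of $D$. This completes the induction.

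\smallskip\noindent\emph{A complete run needs many answers yes.}
If the run is complete, then $(\ast)$ applies to all of $\pi$ in round $R$. So the islands contain at least $N-8$ blocks. Each union adds at most 19 blocks and reduces the number of islands by one, and each extension adds 12 blocks. If $y$ answers were yes, then
\[
N-8\le20(|Z|+2)+12(2R+y).
\]
By Markov's inequality, $|Z|=o(N)$ with probability $1-o(1)$. In that case $y\ge N/20$.

\smallskip\noindent\emph{Many answers yes are unlikely.}
All blocks revealed in earlier rounds lie in islands, and questions for different islands in one round involve disjoint blocks. So when $(I,J)$ is asked about, no block of $Y_J$ has been revealed. Let $\sigma\subseteq\{I-1,I,I+1\}$ be the set of revealed blocks of $Y_I$. The weight of the question is
\[
\varphi_{r,I,\sigma}=\Pr[(Y_I,Y')\in\cE_r\mid X_{I'}\text{ for }I'\in\sigma],
\]
where $Y'$ is an independent copy of $Y_I$. For each $r$ and $I$ there are at most six questions. Hence the total weight is at most $\Phi=6\sum_{r\in[R]}\sum_{I\in[N]}\sum_\sigma\varphi_{r,I,\sigma}$, where $\sigma$ ranges over all eight subsets. We have $\E\Phi\le48RNq=o(N)$. So with probability $1-o(1)$, the total weight is at most $w=N/(20e\cdot4^{20})$.

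Let $k=\lceil N/20\rceil$. If the procedure is given a fixed set in place of $Z$, then Lemma~\ref{lem:questions} bounds the probability of $k$ answers yes within weight $w$ by $(ew/k)^k\le4^{-N}$. A union bound over the $2^N$ possible sets finishes the proof.
\end{proofof}

\subsubsection{Main Analysis}\label{sec:mainanalysis}

Let $\ell=\lceil\log^2n\rceil$, $a=2h\ell$ and $N=R\ell$, so that $R=o(N)$. Call a piece \emph{tiny} if it is inner and has length less than $h$.

\begin{lemma}\label{lem:tiny}
With probability $1-o(1)$, the following holds for every run and all $r$ and $m$. Among any $a$ consecutive edges, one lies in no tiny piece of $\cP^r_m$.
\end{lemma}
\begin{proof}
If $e_j$ lies in a tiny piece, then for some $i\in(j-h,j]$ the label $x_i$ is the first entry of a pair in $A_{r,m}$. This event has probability at most $h\Lambda/\nu\le1/2$, because $S\le n^{1-\eps}$. It depends only on the bits in $(j-h,j+h)$. So $a$ consecutive edges give $\ell$ independent events, which all hold with probability at most $2^{-\ell}$. Take a union bound over the at most $n^5$ choices of round, machine and first edge.
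\end{proof}

We now apply the Island Lemma once for each term of $R^*$.

\begin{lemma}\label{lem:pairs}
Suppose that $R\le n^{2-\eta}/(PS)$, and let $b=a$. Then $L\le n^{1-\eta/2}$, and with probability $1-o(1)$ there is no complete run.
\end{lemma}
\begin{proof}
Since $PS\ge n$, we have $R\le n^{1-\eta}$, which gives the bound on $L=Nb$. Take $\delta=0$ and $\theta_r=h$. The pieces that are not long are exactly the tiny ones, so Lemma~\ref{lem:tiny} gives (G1).

Call far positions $i<j$ a \emph{hit} in round $r$ if $(x_i,x_j)\in\bigcup_mO_{r,m}$. This has probability at most $P\Lambda/\nu^2$. For $|I-J|\ge3$, the existence of a hit with one position in block $I$ and the other in block $J$ is a fixed condition on $(Y_I,Y_J)$ that depends only on $r$ and the sign of $I-J$. Let $\cE_r$ be the union of the two conditions. We may take $q=2b^2P\Lambda/\nu^2$, so $Rq\le n^{-\eta+o(1)}$.

Put $J$ in $Z$ if in some round there is a hit between block $J$ and a block $I$ with $|I-J|\le2$. Then $\Pr[J\in Z]\le5Rq=o(1)$. By (M3), the ends of a long inner piece of round $r+1$ form a hit in round $r$. So (c) or (d) always holds, and Lemma~\ref{lem:island} applies.
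\end{proof}

\begin{lemma}\label{lem:triangles}
Suppose that $R^4PS^{3/2}\le n^{3-\eta}$ and $R^3S^{1/2}\le n$. Let $\delta=5a$ and $b=4\ell R\delta$. Then $L\le n^{1-\eta/2}$, and with probability $1-o(1)$ there is no complete run.
\end{lemma}
\begin{proof}
We have $R\le n^{1/3}$, $b=Rn^{o(1)}$ and $L=R^2n^{o(1)}\le n^{3/4}$. Take $\theta_r=r\delta$, and assume the event of Lemma~\ref{lem:tiny}. Say that positions $(i,j)$ are \emph{listed} in a set if it contains $(x_i,x_j)$.

\smallskip\noindent\emph{Property (G1).}
Suppose that the $a$ edges starting at position $u$ are covered by pieces of $\cP^r_m$ that are not long. One of these pieces is not tiny. So two far positions in $(u-R\delta,\,u+a+R\delta)$ are listed in $A_{r,m}$. This event has probability at most $(3R\delta)^2\Lambda/\nu^2\le1/2$, and it depends on an interval of at most $3R\delta$ bits. Any $b$ consecutive edges give $\ell$ independent events of this kind. A union bound as in Lemma~\ref{lem:tiny} gives (G1).

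\smallskip\noindent\emph{Two rare configurations.}
A \emph{stray} of $(r,m)$ consists of two pairs of positions in $[L]$, one listed in $A_{r,m}$ and the other in $A_{r,m}\cup O_{r,m}$, such that the four positions are pairwise far. It is \emph{near} block $J$ if at least two of its positions lie in blocks $J-1,J,J+1$. The four labels are independent. So the probability that some round and machine have a stray near $J$ is at most
\[
R\cdot6\,(3b)^2L^2\cdot\frac{2P\Lambda^2}{\nu^4}=n^{o(1)}\,\frac{R^7PS^2}{n^4}\le n^{-\eta+o(1)},
\]
where the last step multiplies the two hypotheses.

A \emph{triangle} of $(r,m)$ consists of a pair $(i,j)$ listed in $O_{r,m}$, with $i<j$, and two pairs $(i',k)$ and $(k',j')$ listed in $A_{r,m}$. We require that the two positions in each of the groups $\{i,i'\}$, $\{k,k'\}$, $\{j,j'\}$ are close, and that positions in different groups are far. The \emph{ends} of the triangle are $i$ and $j$. It is \emph{attached} to an end if $k$ is within distance $b/2$ of that end.

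Fix six such positions. The three groups use disjoint bits. Within a group both labels are uniform, so their joint distribution is $1/\nu$ times a doubly stochastic matrix. Call these matrices $U_1,U_2,U_3$. They have operator norm at most 1. View $A=A_{r,m}$ and $O=O_{r,m}$ as $0/1$ matrices. The probability that the six positions form a triangle of $(r,m)$ is
\[
\nu^{-3}\langle U_1AU_2AU_3,\,O\rangle\le\nu^{-3}\|A\|_F^2\,\|O\|_F\le\nu^{-3}\Lambda\,|O_{r,m}|^{1/2}.
\]
By the Cauchy--Schwarz inequality, the sum over $m$ is at most $P\Lambda^{3/2}/\nu^3$.

Let $E_r(I,J)$ be the event that some machine has a triangle in round $r$ that has one end in block $I$, has the other end in block $J$, and is attached to the latter. There are $O(b^3h^3)$ choices of positions, so this event has probability at most $q'=O(b^3h^3P\Lambda^{3/2}/\nu^3)$. For $|I-J|\ge3$, it is a fixed condition on $(Y_I,Y_J)$ that depends only on $r$ and the sign of $I-J$. Let $\cE_r$ be the union of the two conditions, and let $q=2q'$. Then
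\[
Rq=n^{o(1)}R^4PS^{3/2}/n^3\le n^{-\eta+o(1)}.
\]
Put $J$ in $Z$ if there is a stray near $J$, or if $E_r(I,J)$ holds for some $r$ and some $I$ with $|I-J|\le2$. Then $\E|Z|=o(N)$.

\smallskip\noindent\emph{Property (G2).}
Let $[i,j]$ be an inner piece of round $r+1$ with $j-i\ge(r+1)\delta$, and let $m$ be its sender. We treat the right end $j$; the left end is symmetric. Assume that (a) and (b) fail. It suffices to find a stray near the block of $j$, or a triangle of $(r,m)$ with ends $i,j$ that is attached to $j$.

Apply Lemma~\ref{lem:tiny} to the edges between positions $j-2a$ and $j-a$. It shows that $\cP^r_m$ has a piece $[y,z]$ that is not tiny, with $y<j-a$ and $z>j-2a$. Choose such a piece with the smallest $y$. It comes within distance $2a\le\delta$ of $j$, so it is not long, as (a) fails. Hence it is inner, and
\[
y>j-2a-r\delta\ge i+3a.
\]
The edges between positions $y-2a$ and $y-a$ therefore belong to $[i,j]$. By Lemma~\ref{lem:tiny} again, $\cP^r_m$ has a piece $[y',z']$ that is not tiny, with $y'<y-a$ and $z'>y-2a$. The choice of $y$ forces $z'\le j-2a$. Also $z'>j-4a-r\delta\ge j-b/2$, so this piece is inner, as (b) fails.

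To summarize, $(i,j)$ is listed in $O_{r,m}$, the pairs $(y,z)$ and $(y',z')$ are listed in $A_{r,m}$, and each pair consists of far positions. Both $y$ and $z'$ lie in $(i+a,j-a)$ and within distance $b/2$ of $j$. There are four cases.
\begin{itemize}[itemsep=0pt]
\item If $z$ is far from $j$, then $(y,z)$ and $(i,j)$ form a stray.
\item If $y'$ is far from $i$, then $(y',z')$ and $(i,j)$ form a stray.
\item If neither holds and $z'$ is far from $y$, then $(y',z')$ and $(y,z)$ form a stray.
\item Otherwise, $(i,j)$, $(y',z')$ and $(y,z)$ form a triangle attached to $j$.
\end{itemize}
Each of these strays contains two of the positions $j,y,z'$, so it is near the block of $j$. This proves (G2), and Lemma~\ref{lem:island} applies.
\end{proof}

\begin{proofof}{Lemma~\ref{lem:main}}
Let $R_1=n^2/(PS)$ and $R_2=(n^3/(PS^{3/2}))^{1/4}$. If $R_1\ge R_2$, then the hypothesis of Lemma~\ref{lem:pairs} holds. Otherwise $R\le n^{-\eta}R_2$, and $R_2^4=R_1n/S^{1/2}\le R_2n/S^{1/2}$. This gives both hypotheses of Lemma~\ref{lem:triangles}. Choose $L=Nb$ as in the lemma that applies. Then every schedule with capacity $S\,n^{o(1)}$ has a complete run with probability $o(1)$. By Lemma~\ref{lem:merge}, no algorithm meets the three requirements.
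\end{proofof}

\section{Upper Bound}

The algorithm is that of \cite{UY}, with the usual tiling of matrix products \cite{HK,PPRSU}. We only have to check that it can be run monotonically within the memory bound.

\begin{proofof}{Theorem~\ref{thm:upper}}
We may assume that $P\le n^3$. All messages have value 0. Most of the work is done by \emph{cells}, which are virtual machines that receive $O(1)$ messages per round and send nothing if they receive nothing. Cells are assigned to machines independently and uniformly at random. At most $\tilde O(PS)$ cells will receive a message in any round. So by a Chernoff bound, with high probability every machine always holds $\tilde O(S)$ messages. Every step below only derives facts from facts, so the algorithm is monotone.

\emph{Reducing degrees.} Give each vertex a binary out-tree and a binary in-tree, whose leaves are indexed by $[n]$. Replace each edge $(u,v)$ by a path that goes from $u$ down its out-tree to leaf $v$, crosses to leaf $u$ of the in-tree of $v$, and climbs to $v$. The union $G'$ of these paths has $O(n\log n)$ edges and has in-degrees and out-degrees at most 2. It has the same reachability as $G$ among the original vertices. We build $G'$ in $O(\log n)$ rounds with one cell per node. The edges start at their leaves, and each node announces itself to its parent.

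\emph{Searching from hubs.} Let $k=\lceil1+R^*\rceil=O(n)$. The \emph{hubs} are $s$, $t$ and $\lceil3(n/k)\log n\rceil$ independent random names. Let $d=\tilde O(n/k)$ be the number of distinct hubs. If there is an $s,t$-path, fix a simple one. With high probability it has a hub among every $k$ consecutive vertices. Make $d$ copies of $G'$ by repeated doubling. In each copy, run $O(k\log n)$ steps of breadth-first search from one hub, enough to traverse $k$ edges of $G$. This uses $\tilde O(dn)=\tilde O(n^2/k)=\tilde O(PS)$ cells. Record the hubs reached from each hub in a $d\times d$ Boolean matrix $B$. It has one cell per entry, and $d^2\le dn$.

\emph{Squaring.} Replace $B$ by $B\vee B^2$ a total of $\lceil\log d\rceil$ times, and accept if the entry $(s,t)$ is 1. To square $B$, cut it into tiles of side $\min\{d,\lfloor\sqrt S\rfloor\}$. There are $O(1+d^3/S^{3/2})$ products of two tiles. Compute them in batches of at most $P$, one per machine. In a batch, entries are copied to the machines that need them along fixed binary trees of cells, and results are combined by OR along fixed binary trees. A batch takes $O(\log n)$ rounds and $O(PS)$ cells. Since $n^3/(PS^{3/2})\le k^4$, the number of batches is $O(1+d^3/(PS^{3/2}))=\tilde O(k)$.

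The algorithm takes $\tilde O(k)$ rounds in all. It accepts only if there is an $s,t$-path, and in that case it accepts with high probability.
\end{proofof}

\appendix
\section{Omitted Proofs}

\begin{proofof}{Lemma~\ref{lem:core}}
Let $\tau=n^{-11}$, $c=\lceil22\log n/\log K\rceil=O(\log^{1/3}n)$, $\ell=\lceil\log^2n\rceil$ and $p=(c+1)2^c\ell$. We build the set $\cC$ of cores, which starts out empty. We also keep a set $\cF$ of remaining colorings, which starts as $\{\alpha\in\Omega:F(\alpha)>-\infty\}$. While $\mu(\cF)\ge\tau$, repeat the following steps.
\begin{enumerate}[itemsep=1pt]
\item Let $\theta$ be the largest number for which $\cF_\theta=\{\alpha\in\cF:F(\alpha)\ge\theta\}$ has measure at least $\tau$. Choose a partial coloring $\beta$, maximal under inclusion, with
\[
\mu\{\alpha\in\cF_\theta:\alpha\supseteq\beta\}\ge K^{-|\beta|/2}\mu(\cF_\theta).
\]
The empty coloring qualifies, so $\beta$ exists. Add $\beta$ to $\cC$ with value $\theta$.
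\item While some $p$ cores form a sunflower whose kernel contains no core, add a smallest such kernel to $\cC$ with value $\theta$.
\item Remove from $\cF$ every $\alpha$ that contains a core or has $F(\alpha)>\theta$.
\end{enumerate}
The values $\theta$ never increase. No core contains an earlier core; for Step 1 this is because $\beta$ is contained in a member of $\cF$.

\smallskip\noindent\emph{Size.}
In Step 1, (\ref{eq:spread}) gives $K^{-|\beta|}\ge K^{-|\beta|/2}\tau$, so $|\beta|\le c$. Hence all cores have size at most $c$. We claim that no $p+1$ cores of equal size form a sunflower. Otherwise, let $\beta$ be the last of them to be added, and let $\gamma\subsetneq\beta$ be the kernel. Just before $\beta$ was added, the other $p$ formed a sunflower with kernel $\gamma$. Moreover $\gamma$ contained no core, since $\beta$ contained none. If $\beta$ came from Step 1, then the preceding Step 2 should not have ended. If $\beta$ came from Step 2, then $\gamma$ was a smaller choice. This proves the claim.

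By Lemma~\ref{lem:sunflower}, $|\cC|\le(c+1)\,c!\,p^c=2^{O(\log^{2/3}n)}$. Every iteration adds a core, so the process stops. We take $\Gamma=c(c+1)\,c!\,p^c$.

\smallskip\noindent\emph{Proof of (i).}
Suppose that $\alpha$ is removed in an iteration with $F(\alpha)\le\theta$. Then it contains a core of value at least $\theta$, so $\hat F(\alpha)\ge F(\alpha)$. By the choice of $\theta$, the other colorings removed in that iteration have measure less than $\tau$. So do the colorings left at the end. The failure probability is thus at most $(|\cC|+1)\tau\le n^{-10}$.

\smallskip\noindent\emph{Proof of (ii).}
Each core $\beta$ has \emph{parents}. If $\beta$ came from Step 1, these are the members of $\cF_\theta$ that contain it. If it came from Step 2, they are the $p$ cores of its sunflower. In both cases the value of a parent is at least that of $\beta$. We show that, given $\chi\supseteq\beta$, the probability that $\chi$ contains no parent of $\beta$ is at most $2^{-\ell}$. A union bound over $\cC$ then gives (ii), because following parents from a core contained in $\chi$ leads to a member of $\Omega$ contained in $\chi$.

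Suppose that $\beta$ came from Step 2. The sets $\alpha\setminus\beta$, for the parents $\alpha$, are disjoint sets of (vertex, color) pairs, so each vertex occurs in at most two of them. We can therefore greedily choose $p/(c+1)=2^c\ell$ of them that share no vertex. Each is contained in $\chi$ independently with probability at least $2^{-c}$. All of them fail with probability at most $e^{-\ell}$.

Suppose that $\beta$ came from Step 1. Draw $\alpha$ from $\mu$ conditioned on being a parent. By the maximality of $\beta$, the random set $\alpha\setminus\beta$ is $\sqrt K$-spread. So the set of vertices that it colors is $(\sqrt K/2)$-spread. Apply Lemma~\ref{lem:spread} to $\ell$ independent random subsets of $V$, each with density $2C(\log n)/\sqrt K$. Their union has density less than $1/2$. Hence, with probability at least $1-10^{-\ell}$, there is a parent $\alpha$ such that $\chi$ gives color 1 to all vertices of $\alpha\setminus\beta$.

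It remains to note that $\chi$ is at least as likely to contain one of the sets $\alpha\setminus\beta$ with its actual colors. Take any family of partial colorings and a vertex $v$, and replace $(v,0)$ by $(v,1)$ in every member. Fix the colors that $\chi$ gives to the other vertices. After the replacement, the conditional probability that $\chi$ contains a member is $0$, $1/2$ or $1$, and in each case it was at least as large before. Doing this for all vertices in turn finishes the proof.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:questions}}
We use induction on $k$, for all procedures and any values revealed at the start. The case $k=0$ is trivial. Let $w_1,w_2,\dots$ be the weights of the questions that the procedure asks as long as every answer is no, and let $W_i=w_1+\dots+w_i$.

Suppose that the first yes comes at question $i$, and fix the values that it reveals. From then on we have a procedure of the same kind, which must get $k-1$ answers yes within weight $w-W_i$. Dropping the requirement that the earlier answers were no can only increase the probability. Once it is dropped, the unrevealed variables have their original product distribution, so the induction hypothesis applies. Summing over the revealed values and over $i$, the probability is at most
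\[
\sum_{i:\,W_i\le w}w_i\,\frac{(w-W_i)^{k-1}}{(k-1)!}\le\int_0^w\frac{(w-u)^{k-1}}{(k-1)!}\,du=\frac{w^k}{k!}.
\]
\end{proofof}

\end{document}
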